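# Directed Exploration with Transferred Knowledge and No Lasting Optimality Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Transferred action-values allow a reinforcement learning algorithm to ignore many state-action pairs, but the best actions may be among those ignored. In the analysis of Mann and Choe [2012], this permits an optimality loss of $\alpha/(1-\gamma)$ that is never recovered. We show that the loss can be removed while the saving is kept. Suppose that the target task has $N$ states and $K$ actions, that $B$ pairs survive the transfer, and that the loss is known to be at most $\tau$. A single run of our algorithm converges to optimal behavior and, at all accuracies $\eta\le1$ simultaneously, has sample complexity of exploration $\tilde O(B/(\eta^2(1-\gamma)^3))$ if $\eta\ge2\tau$ and $\tilde O(NK/(\eta^2(1-\gamma)^3))$ otherwise. Both rates are optimal up to logarithmic factors. We also prove that, without a bound on the loss, keeping the saving can force exponentially slow recovery.

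**Keywords:** Reinforcement Learning, Transfer Learning, Optimality Loss, Sample Complexity

## 1. Introduction

Transfer learning (TL) can help a reinforcement learning (RL) algorithm by ruling out actions before they are tried. Mann and Choe [2012] ask two things of positive transfer: it should reduce sample complexity, and it should not spoil the final policy. Their main theorem shows that Delayed Q-learning [Strehl et al., 2006], initialized with an $\alpha$-weak admissible heuristic, pays only for the pairs that the heuristic fails to eliminate. However, its policy may remain $\alpha/(1-\gamma)$ from optimal forever. They identify this failure to recover as the main limitation of their approach.

Learning from scratch has no such loss. Its sample complexity at accuracy $\eta$ is at least of order $NK/(\eta^2(1-\gamma)^3)$ [Lattimore and Hutter, 2012], and Zhang et al. [2021] attain this rate, up to logarithms, for sufficiently small $\eta$. Switching from transfer to such a learner does not combine their guarantees, because the second learner makes the large mistakes that transfer was meant to prevent.

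Later work on prior knowledge does not combine them either. Feng et al. [2019] and Gupta et al. [2022] make assumptions under which pruning preserves optimal actions. The closest work is that of Golowich and Moitra [2022], who study an analogue of weak admissibility for episodic regret. They obtain sublinear regret even for arbitrary advice, but this protection adds a term growing with $NK$ to their bound for good advice.

Our approach explores the eliminated pairs in randomized excursions whose expected cost is controlled. It has three advantages:

1. The optimality loss vanishes, while the number of large mistakes still scales with the number of surviving pairs.
2. One run attains the optimal rate both above and below the accuracy at which transfer stops being useful.
3. The analysis covers any nonnegative initial action-values. It uses their actual loss, which can be much smaller than $\alpha/(1-\gamma)$.

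Section 2 fixes notation and recalls the earlier theorem. Section 3 presents the algorithm and main result, which Section 4 applies to intertask mappings. Section 5 gives lower bounds, Section 6 discusses limitations, and Section 7 concludes.

## 2. Background

We consider a Markov decision process (MDP) with $N$ states, $K$ actions, possibly random rewards in $[0,1]$, and discount factor $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$, and let $V^*$ and $Q^*$ be the optimal value functions. For a pair $x=(s,a)$ with random outcome $(r,s')$, let $\mu_x(v)$ and $\sigma_x^2(v)$ be the mean and variance of $r+\gamma v(s')$. Write $P_xv=E[v(s')]$.

An algorithm $\mathcal A$ follows one infinite trajectory and may toss coins. The history $\mathcal F_t$ contains $s_t$ and everything observed or tossed before timestep $t$. We write $E_t$ and $\mathrm{Var}_t$ for conditioning on it. The algorithm's value is

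$$J_t=V^{\mathcal A_t}(s_t)=E_t\sum_{i\ge0}\gamma^ir_{t+i}\le V^*(s_t).$$

Timestep $t$ is an *$\eta$-mistake* if $V^*(s_t)-J_t>\eta$. The number $\mathsf C(\eta)$ of $\eta$-mistakes is the sample complexity of exploration [Kakade, 2003].

A function $W$ is an *$\alpha$-weak admissible heuristic* if every state has an action $\tilde a$ with

$$V^*(s)-\alpha\le Q^*(s,\tilde a)\le W(s,\tilde a)\le H.$$

Let $X$ count the pairs with $W(s,a)<V^*(s)-\alpha-\alpha H$. Mann and Choe [2012, Theorem 2] show that, with probability $1-\delta$, Delayed Q-learning satisfies

$$\mathsf C(\alpha H+\epsilon)=\tilde O\left(\frac{(NK-X)H^8}{\epsilon^4}\right).\tag{1}$$

For $\eta<\alpha H$, its count $\mathsf C(\eta)$ can be infinite.

## 3. Recovering from an Imperfect Heuristic

We first measure how much a heuristic hides. Throughout, $W$ is any function with $\max_aW(s,a)\ge0$ at every state.

**Definition 1** *Let $V^W$ be the unique solution of*

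$$V^W(s)=\max_a\min\{W(s,a),\ \mu_{s,a}(V^W)\}.\tag{2}$$

*The **loss** of $W$ is $\tau_W=\max_s(V^*(s)-V^W(s))$. A pair **survives** if $W(s,a)\ge V^W(s)$, and $B$ is the number of surviving pairs.*

The right side of (2) is a monotone $\gamma$-contraction, so $V^W$ exists. Moreover, $0\le V^W\le V^*$ and $N\le B\le NK$.

**Lemma 1** *Suppose every state has an action $\tilde a$ with $Q^*(s,\tilde a)\ge V^*(s)-\alpha$ and $W(s,\tilde a)\ge V^*(s)-\alpha H$. Then $\tau_W\le\alpha H$ and $B\le NK-X$. In particular, this holds for an $\alpha$-weak admissible heuristic.*

**Proof** Let $v=V^*-\alpha H$. Then $W(s,\tilde a)\ge v(s)$ and $\mu_{s,\tilde a}(v)\ge V^*(s)-\alpha-\gamma\alpha H=v(s)$. Iterating (2) from $v$ therefore gives a nondecreasing sequence, so $V^W\ge v$. Both claims follow. ■

Our algorithm, *Tethered Exploration* (TE), keeps two value tables. The guided table $V^0$ respects $W$. The free table $V^1$ considers every action, but may not exceed $V^0+\tau$. This tether limits how much reward TE will sacrifice to reach an unfamiliar pair. On the way, TE retreats to the guided policy with a probability that grows with its uncertainty about the next action.

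TE takes $W$, $\tau\in[0,H]$, $\epsilon\in(0,H]$ and $\delta\in(0,1]$. Let $n(x)$ be the largest power of two not exceeding the number of previous plays of $x$, or zero if there were none. Let $\lambda$ range over the powers of two in $(0,1/(4H)]$. Using the first $n$ outcomes $(r_j,s'_j)$ of $x$, define

$$\mathsf S^\lambda_{x,n}(v)=\frac1\lambda\ln\Big(\frac1n\sum_{j=1}^ne^{\lambda(r_j+\gamma v(s'_j))}\Big),\qquad \ell=\ell(\lambda,n)=\ln\frac{16N^2KHn}{\lambda\delta}.$$

With $n=n(x)$, the optimistic estimate and the uncertainty are

$$U_x(v)=\min\Big\{H,\ \min_\lambda\Big(\mathsf S^\lambda_{x,n}(v)+\frac{3\ell}{\lambda n}\Big)\Big\},\qquad w_\lambda(n)=\min\Big\{H,\Big(\frac{4\ell}{\lambda n}-\lambda H\Big)_+\Big\}.$$

Both equal $H$ when $n=0$. Only $\lambda\ge1/(nH)$ can affect $U_x$.

Let $\lambda_\eta$ be the largest power of two not exceeding $\eta/(2^{10}H^2)$. Set $\epsilon_0=\epsilon/4$ and $q=\epsilon_0/((\tau+\epsilon_0)H)$. TE starts with $V^0=V^1=H$ in mode $m=0$. At the current state $s$, it does the following:

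1. Let $a^0$ attain $u^0=\max_a\min\{W(s,a),U_{s,a}(V^0)\}$, and let $a^1$ attain $u^1=\max_aU_{s,a}(V^1)$. Break ties by a fixed rule.
2. Set $V^0(s)\leftarrow\min\{V^0(s),u^0\}$, and then $V^1(s)\leftarrow\min\{V^1(s),u^1,V^0(s)+\tau\}$.
3. If $m=0$, set $m\leftarrow1$ with probability $q$.
4. If now $m=1$, *retreat* to $m=0$ with probability $w/(\epsilon_0+w)$, where $w=w_{\lambda_\epsilon}(n(s,a^1))$.
5. Play $a^m$ and record the outcome.

Several ingredients have precedents. Combining a safe policy with an optimistic one is the idea behind conservative exploration [Wu et al., 2016; Li et al., 2023]. Here the safe policy must itself be learned, and there are no resets. Optimism through an exponential utility appears in O'Donoghue [2021], and backing up only the current state follows Efroni et al. [2019].

**Theorem 2** *Let $\bar\tau=\max\{\tau,\tau_W\}$ and $L=\ln\frac{2NKH}{\delta\min\{1,\epsilon,\eta\}}$. With probability at least $1-\delta$, a run of TE satisfies both of the following.*

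*(i) For every $\eta\in[\epsilon,H]$,*

$$\mathsf C(\bar\tau+\eta)=O\left(\frac{\big(B+N\sqrt{\bar\tau+\eta}\,\big)H^3L^3}{\eta^2}\right).$$

*(ii) If $\tau\ge\tau_W$, then for every $\eta\in(0,1]$,*

$$\mathsf C(\eta)=O\left(\frac{NKH^3L^3}{\eta^2}+\Big(1+\frac\tau\epsilon\Big)^2\frac{NKH^3L^4}{\epsilon\eta}\right).$$

*In particular, when $\tau\ge\tau_W$, we have $V^*(s_t)-V^{\mathcal A_t}(s_t)\to0$.*

The proof is in the Appendix. To compare with (1), assume $\alpha\le1$, since otherwise (1) is vacuous. By Lemma 1, part (i) implies (1) up to logarithms for any input $\tau\le\alpha H$, including $\tau=0$. The main improvement is that, for $\tau=\alpha H$, the same run also has no lasting optimality loss.

**Corollary 3** *Fix a constant $\kappa\in(0,1]$. Let $\tau\ge\tau_W$ be positive, and take $\epsilon=\kappa\tau$. With probability at least $1-\delta$, for all $\eta\in(0,1]$,*

$$\mathsf C(\eta)=\begin{cases}\tilde O(BH^3/\eta^2)&\text{if }\eta\ge(1+\kappa)\tau,\\ \tilde O(NKH^3/\eta^2)&\text{otherwise.}\end{cases}$$

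Up to logarithms, TE is therefore no worse than the optimal rate for learning from scratch at any of these accuracies. The guarantee is uniform in the sense of Dann et al. [2017].

## 4. Transferring through an Intertask Mapping

Let $h$ map a set $\mathcal D$ of target pairs to source pairs, and let $\hat Q_{\rm src}$ be within $\epsilon_{\rm src}$ of $Q^*_{\rm src}$. We use the transfer rule of Mann and Choe [2012]:

$$W(s,a)=\begin{cases}\min\{\hat Q_{\rm src}(h(s,a))+\epsilon_{\rm src},\,H\}&\text{if }(s,a)\in\mathcal D,\\H&\text{otherwise.}\end{cases}$$

**Theorem 4** *Let $\alpha\in[0,1]$. Suppose every target state has an action $\tilde a$ with $Q^*_{\rm trg}(s,\tilde a)\ge V^*_{\rm trg}(s)-\alpha$ that is either unmapped or satisfies*

$$Q^*_{\rm src}(h(s,\tilde a))\ge V^*_{\rm trg}(s)-\alpha H.\tag{3}$$

*Let $Y^+$ count the pairs in $\mathcal D$ with $\hat Q_{\rm src}(h(s,a))<V^*_{\rm trg}(s)-\alpha H-\epsilon_{\rm src}$. With probability at least $1-\delta$, TE with $\tau=\alpha H$ satisfies*

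$$\mathsf C(\alpha H+\epsilon)=\tilde O\left(\frac{\big(NK-Y^++N\sqrt{\alpha H+\epsilon}\,\big)H^3}{\epsilon^2}\right)$$

*and converges to optimal behavior at the rate in Theorem 2(ii).*

The proof is in the Appendix. Theorem 3 of Mann and Choe requires the source value of $\tilde a$ to be at least its target value, whereas (3) allows an underestimate. The count $Y^+$ also includes every pair that their theorem eliminates. Most importantly, an imperfect mapping now affects only how fast the target task is learned.

## 5. Hard Tasks and Lower Bounds

The next two theorems apply to all algorithms that are given $W$, including randomized ones. Their proofs are in the Appendix.

**Theorem 5** *There is an absolute constant $c>0$ with the following property. Let $N\ge2$, $2\le k\le K$, $H\ge2$ and $0<\eta\le H/16000$. Every algorithm has $\mathsf C(\eta)\ge cNkH^3/\eta^2$, with probability at least $c$, on some task of each of these kinds:*

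*(a) $W$ is $0$-weak admissible and $B=Nk$;*

*(b) $W$ is $\alpha$-weak admissible, $\alpha H\le2000\eta$, and $B=N$.*

Part (a) matches the first rate in Corollary 3. Part (b), with $k=K$, matches the second for $\eta\le\tau/2000$, even when only one action survives per state. The change between the rates thus occurs at the right accuracy, up to a constant factor.

The next theorem explains why TE needs a bound on the loss.

**Theorem 6** *Let $d\ge1$, $N=d+1$, $K\ge3$, $H\ge2d$, $0<\epsilon\le1/12$ and $\alpha=12d\epsilon/H$. There are a heuristic $W$ and tasks $M_0,M_2,\dots,M_K$ such that $W$ is $0$-weak admissible in $M_0$, with $B=2d+1$, and $\alpha$-weak admissible in the others. If an algorithm has $\mathsf C(\epsilon)\le(K-1)/10$ in $M_0$ with probability at least $0.9$, then in some $M_b$, with probability at least $1/2$,*

$$\mathsf C(\epsilon)\ge\lfloor4^d/10\rfloor-120H.$$

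So an algorithm that takes full advantage of a lossless heuristic at accuracy $\epsilon$ can need time exponential in $\alpha H/\epsilon$ to recover from a lossy one.

Randomization is also necessary. Consider one state where action 1 pays $1/2$, one unknown action pays $1/2+\alpha$, and all others pay zero. Let $W$ equal $H$ on action 1 and zero elsewhere. A deterministic algorithm that always recovers must try $K-2$ zero-reward actions for some placement of the best action. If $\alpha H+\epsilon<1/2$, each try is an $(\alpha H+\epsilon)$-mistake, although $B=1$.

## 6. Discussion

An eliminated pair need not be avoided forever. It is enough that, seen from almost every timestep, the expected cost of reaching and trying it is small. The tether controls the cost of reaching it, and the retreat rule controls the cost of trying it.

Our results have several limitations. Recovery requires $\tau\ge\tau_W$, a condition that Theorem 6 shows cannot simply be dropped. The square-root term in Theorem 2(i) is absorbed by $B$ when $\bar\tau+\eta\le1$, but we do not claim that it is necessary at coarser accuracies. Nor do we know whether the second term in Theorem 2(ii) is necessary when $\epsilon\ll\tau$. Finally, TE stores transition data, unlike Delayed Q-learning, and we have not tested it experimentally.

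## 7. Conclusion

We have shown that action-value transfer can reduce the number of large mistakes without limiting the quality of the final policy. Given a bound on the loss of the transferred values, one algorithm attains the optimal transfer rate at coarse accuracies and the optimal rate for learning from scratch at fine ones, up to logarithmic factors.

## Appendix

We first reduce the counting of mistakes to a one-step inequality, and then verify that inequality for TE.

### A.1. A Framework for Counting Mistakes

**Lemma 7** *Let $I_t\in\{0,1\}$ be $\mathcal F_t$-measurable, and suppose $E_t\sum_{i\ge t}I_i\le A$ for all $t$. Then $\Pr[\sum_tI_t>j\lceil2A\rceil]\le2^{-j}$ for every integer $j\ge0$.*

**Proof** Condition on the history when the sum reaches $j\lceil2A\rceil+1$. By Markov's inequality, the sum from that timestep onward exceeds $\lceil2A\rceil$ with probability at most $1/2$. Induct on $j$. ■

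The next lemma uses a form of the total variance argument of Lattimore and Hutter [2012].

**Lemma 8** *Let $0<\lambda\le2^{-10}/H$, $\eta'=2^{10}\lambda H^2$, $0\le\rho\le2H$, $G^2\ge\rho+\eta'$, $\Gamma\ge H$ and $\delta'\in(0,1]$. Let $\Phi_t\in[0,3H]$ be $\mathcal F_t$-measurable and $c_t\in[0,\Gamma]$ be $\mathcal F_{t+1}$-measurable. Put $Y_t=r_t+\gamma\Phi_{t+1}$ and $D_t=\Phi_t-J_t$. Suppose that, for all $t$,*

$$\Phi_t\le E_tY_t+2\lambda\mathrm{Var}_tY_t+\frac{2\lambda H}{G^2}E_tD_{t+1}+2\lambda H+\frac\rho H+E_tc_t.\tag{4}$$

*With probability at least $1-\delta'$, either $\sum_tc_t>\Gamma$, or $D_t\le\rho+\eta'/2$ on all but $O(H\Gamma\ln(2/\delta')/\eta')$ timesteps.*

**Proof** Let $\omega=2\lambda H^2/G^2\le\eta'/(512(\rho+\eta'))$ and $\beta=\gamma+\omega/H$. Write $\sigma^2=\mathrm{Var}_tY_t$. By (4),

$$(\Phi_t-E_tY_t)_+\le2\lambda\sigma^2+3+E_tc_t.$$

Since $Y_t\in[0,3H]$, we also have

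$$Y_t^2\le\beta\Phi_{t+1}^2+6H,\qquad \Phi_t^2-(E_tY_t)^2\le6H(\Phi_t-E_tY_t)_+.$$

These three inequalities and $12\lambda H\le1/2$ give

$$\sigma^2/2\le\beta E_t\Phi_{t+1}^2-\Phi_t^2+24H+6HE_tc_t.$$

Substitute this into (4), and use $\Phi_t-E_tY_t=D_t-\gamma E_tD_{t+1}$. The bounded process $\Psi_t=D_t+4\lambda\Phi_t^2\le4H$ then satisfies

$$\Psi_t\le\beta E_t\Psi_{t+1}+\rho/H+98\lambda H+2E_tc_t.$$

Let $\vartheta$ be the first $t$ with $\sum_{i<t}c_i>\Gamma$, and set $c'_t=2c_t\mathbf 1\{t<\vartheta\}+4H\mathbf 1\{t=\vartheta\}$. Then $\sum_tc'_t\le8\Gamma$ always. For $t<\vartheta$, iterating up to $\vartheta$ yields

$$D_t\le\Psi_t\le\frac{\rho+98\lambda H^2}{1-\omega}+E_t\sum_{i\ge0}\beta^ic'_{t+i}.$$

By the bound on $\omega$, the first term is at most $\rho+\eta'/4$. Let $I_t$ indicate that the second exceeds $\eta'/4$. Since $\sum_i\beta^i\le2H$, we have $E_t\sum_{i\ge t}I_i\le64H\Gamma/\eta'$. Lemma 7 completes the proof. ■

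### A.2. Confidence Bounds & Lemmas

We may draw an independent sequence of outcomes for each pair in advance, and reveal one at each play. Then $\mathsf S^\lambda_{x,n}$ is defined for all $n$. Summing over the permitted powers of two gives

$$\sum_{\lambda,n}e^{-\ell(\lambda,n)}\le\frac{\delta}{16N^2KH}.\tag{5}$$

Directly from the definition of $U_x$, for any constant $c\ge0$,

$$v\le v'+c\quad\Longrightarrow\quad U_x(v)\le U_x(v')+c.\tag{6}$$

**Lemma 9** *Fix $x$, $n$, $\lambda$ and a function $v$ with values in $[0,H]$. Define*

$$\zeta_{x,n}(v)=\lambda n\big(\mathsf S^\lambda_{x,n}(v)-\mu_x(v)-2\lambda\sigma_x^2(v)\big).$$

*Then $Ee^{\zeta_{x,n}(v)}\le1$ and $\Pr[\mathsf S^\lambda_{x,n}(v)+3\ell/(\lambda n)<\mu_x(v)]\le e^{-\ell}$.*

**Proof** Let $X_j=\lambda(r_j+\gamma v(s'_j)-\mu_x(v))\in[-1/4,1/4]$ and $Z_j=e^{X_j}-1$. If $\bar Z$ is the average of the $Z_j$, then

$$\lambda n(\mathsf S^\lambda_{x,n}(v)-\mu_x(v))=n\ln(1+\bar Z)\le\sum_jZ_j.$$

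On $[-1/4,1/4]$, the second derivative of $\exp(e^z-1)$ is at most 4. Hence $Ee^{Z_j}\le1+2\lambda^2\sigma_x^2(v)$, which proves the first claim.

On the same interval, $\exp(-(e^z-1)/2)$ is concave, so $Ee^{-Z_j/2}\le1$. Thus $\sum_jZ_j\ge-2\ell$ with probability at least $1-e^{-\ell}$. The second claim follows from $\ln(1+z)\ge\frac32\min\{z,0\}$ for $z\ge-1/4$. ■

Let $\mathcal X_1$ be the event that $U_x(v)\ge\mu_x(v)$ for all pairs, all sample sizes and both $v\in\{V^W,V^*\}$. By Lemma 9 and (5), it fails with probability at most $\delta/8$. Define

$$\Lambda=\bar\tau-\tau,\qquad \underline v^0=V^W,\qquad \underline v^1=(V^*-\Lambda)_+.$$

**Lemma 10** *Both tables are nonincreasing in time, and $0\le V^0\le V^1\le\min\{H,V^0+\tau\}$. On $\mathcal X_1$, we always have $V^m\ge\underline v^m$ for both modes, and $(s,a^0)$ is a surviving pair.*

**Proof** We use induction on time. If $0\le V^0\le V^1$, then $0\le u^0\le u^1$ by (6), so step 2 preserves the stated order.

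On $\mathcal X_1$, equations (2) and (6) give $W(s,a^0)\ge u^0\ge V^W(s)$. Likewise, $u^1\ge\max_aU_{s,a}(V^*)-\Lambda\ge V^*(s)-\Lambda$. Finally, $V^0+\tau\ge V^W+\tau\ge V^*-\Lambda$. Step 2 therefore preserves both lower bounds. ■

The tables depend on the samples, so Lemma 9 does not apply to them directly. We round them and take a union bound over whole sequences of rounded tables. Sharing one union bound among all pairs is an idea used by Zhang et al. [2024]. Here it is essential that the total excess scales with $N$ rather than $NK$.

**Lemma 11** *There is an event $\mathcal X_2$, of probability at least $1-3\delta/8$, on which the following holds. For every $\lambda$, every integer $1\le G\le3H$, each $m\in\{0,1\}$, and every nonincreasing sequence of functions $\underline v^m\le v_t\le H$, there are numbers $\xi_{x,n}\ge0$ such that, for all $x$, $t$ and powers of two $n$,*

$$\mathsf S^\lambda_{x,n}(v_t)\le\mu_x(v_t)+2\lambda\sigma_x^2(v_t)+\frac{2\lambda H}{G^2}P_x(v_t-\underline v^m)+\frac{\ell+\xi_{x,n}}{\lambda n},\qquad \sum_x\xi_{x,n}\le2NG\ell.$$

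**Proof** At each state, use the grid $g_k=\min\{H,\underline v^m(s)+H(k/G)^2\}$ for $0\le k\le G$. Given $\theta\in(0,1)$ and $v(s)\in[g_k,g_{k+1}]$, let $v^\theta(s)$ equal $g_{k+1}$ if $v(s)>g_k+\theta(g_{k+1}-g_k)$, and $g_k$ otherwise.

This rounding is monotone in $v$ and has mean $v$ for uniform $\theta$. Its variance satisfies

$$(v(s)-g_k)(g_{k+1}-v(s))\le\frac H{G^2}\big(v(s)-\underline v^m(s)\big),$$

because $(f-a^2)(b^2-f)=f(b-a)^2-(f-ab)^2$. Bounding each variance by the second moment about $\mu_x(v)$ gives

$$\int_0^1\sigma_x^2(v^\theta)\,d\theta\le\sigma_x^2(v)+\frac H{G^2}P_x(v-\underline v^m).\tag{7}$$

A *chain* starts with every grid index equal to $G$ and lowers one index by one at a time until all are zero. There are at most $N^{NG}$ chains, each with $NG+1$ members. Every nonincreasing sequence of grid functions lies in a chain.

For a fixed chain $\mathcal C$ and fixed $n$, put $Z_x=\max_{v\in\mathcal C}(\zeta_{x,n}(v)-\ell)_+$. These variables are independent across pairs. By Lemma 9,

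$$Ee^{Z_x}\le1+(NG+1)e^{-\ell}\le1+1/(NK).$$

Thus $E\exp(\sum_xZ_x)\le e$. By Markov's inequality and a union bound, except with probability $e^{-\ell}$, every chain satisfies

$$\sum_xZ_x\le NG\ln N+1+\ell\le2NG\ell.$$

Let $\mathcal X_2$ be the event that this holds for all $\lambda,n,G,m$. Its probability follows from (5).

Now set $\xi_{x,n}=\int_0^1\max_t(\zeta_{x,n}(v_t^\theta)-\ell)_+\,d\theta$. For each $\theta$, the rounded sequence lies in a chain, which gives the bound on $\sum_x\xi_{x,n}$. Since $\mathsf S^\lambda_{x,n}$ is convex, $\mathsf S^\lambda_{x,n}(v_t)\le\int_0^1\mathsf S^\lambda_{x,n}(v_t^\theta)\,d\theta$. The definition of $\zeta$ and (7) give the remaining claim. ■

### A.3. Proof of Theorem 2

**Proof** Let $V_t^m$ be the tables at the start of timestep $t$. Note that $V^m_{t+1}$ is $\mathcal F_t$-measurable. Let $m_t$ be the mode used in step 5, with $m_0=0$. Let $x_t$ be the pair played, and let $n_t=n(x_t)$ before that play. Fix $\lambda=\lambda_\eta$, so that $\eta'=2^{10}\lambda H^2\in(\eta/2,\eta]$, and fix an integer $1\le G\le3H$.

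*The potential.* Define $o_0=\bar\tau+\epsilon_0$, $o_1=\Lambda$, and

$$\phi_t^m=V_t^m(s_t)+o_m,\qquad \Phi_t=\phi_t^{m_{t-1}}\in[0,3H].$$

Use $Y_t$ and $D_t$ as in Lemma 8. In both modes, $\underline v^m+o_m\ge V^*$. Hence $D_t\ge V^*(s_t)-J_t$ on $\mathcal X_1$, and it suffices to bound $D_t$.

*The coins.* Lemma 10 gives $\epsilon_0\le\phi_t^0-\phi_t^1\le\tau+\epsilon_0$. The coin in step 4 therefore satisfies

$$\frac{w}{\epsilon_0+w}\phi_t^0+\frac{\epsilon_0}{\epsilon_0+w}(\phi_t^1-w)\ge\phi_t^1.$$

In other words, the rise in potential on a retreat pays for the uncertainty of a free action. Step 3 lowers the expected potential by at most $q(\tau+\epsilon_0)=\epsilon_0/H$. Together,

$$\Phi_t\le E_t\big[\phi_t^{m_t}-w_{\lambda_\epsilon}(n_t)\mathbf 1\{m_t=1\}\big]+\frac{\epsilon_0}H\mathbf 1\{m_{t-1}=0\}.\tag{8}$$

*The transition.* Write $m=m_t$, $x=x_t$ and $v=V^m_{t+1}$. Let $d_t$ be the larger of the two decreases made in step 2. That step and (6) imply

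$$V_t^m(s_t)\le U_x(V_t^m)+d_t\le U_x(v)+2d_t.$$

Define the excess

$$y_t=\Big(U_x(v)-\mu_x(v)-2\lambda\sigma_x^2(v)-\frac{2\lambda H}{G^2}P_x(v-\underline v^m)-2\lambda H-w_\lambda(n_t)\Big)_+\le2H.$$

Conditional on $\mathcal F_t$ and $m_t$, the variable $Y_t$ has mean $\mu_x(v)+\gamma o_m$ and variance $\sigma_x^2(v)$. Also, $(v-\underline v^m)(s_{t+1})\le D_{t+1}$, because $J_{t+1}\le V^*(s_{t+1})\le\underline v^m(s_{t+1})+o_m$. Averaging over $m_t$, and using (8) and the law of total variance, we obtain

$$\Phi_t\le E_tY_t+2\lambda\mathrm{Var}_tY_t+\frac{2\lambda H}{G^2}E_tD_{t+1}+2\lambda H+E_tz_t,\tag{9}$$

where

$$z_t=\frac{o_{m_t}+\epsilon_0\mathbf 1\{m_{t-1}=0\}}H+w_\lambda(n_t)-w_{\lambda_\epsilon}(n_t)\mathbf 1\{m_t=1\}+y_t+2d_t.$$

Inequality (9) holds whether or not $\mathcal X_1$ and $\mathcal X_2$ occur.

*The budgets.* A pair is played at most $n$ times while $n(x)=n\ge1$, and at most once while $n(x)=0$. Both $4\ell/(\lambda n)$ and $2NG\ell/(\lambda n)$ are below $\lambda H$ once $n$ exceeds a fixed polynomial in $NKH/(\lambda\delta)$. There are $O(L)$ smaller powers of two, and $\ell=O(L)$ for each. Hence, always,

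$$\sum_td_t\le2NH,\qquad\sum_{t:\,x_t=x}w_\lambda(n_t)=O(L^2/\lambda)\quad\text{for each }x.\tag{10}$$

On $\mathcal X_1\cap\mathcal X_2$, apply Lemma 11 to each table. If $w_\lambda(n_t)=H$, then $y_t=0$. Otherwise $y_t\le(\xi_{x_t,n_t}/(\lambda n_t)-\lambda H)_+$, where $\xi$ belongs to table $m_t$. The same count then gives

$$\sum_ty_t=O(NGL^2/\lambda).\tag{11}$$

*Part (i).* Since $\eta\ge\epsilon$, we have $\lambda\ge\lambda_\epsilon$ and so $w_\lambda\le w_{\lambda_\epsilon}$. Thus (9) implies (4) with

$$\rho=\bar\tau+\epsilon/2,\qquad G=\big\lceil\sqrt{\rho+\eta'}\,\big\rceil,\qquad c_t=w_\lambda(n_t)\mathbf 1\{m_t=0\}+y_t+2d_t.$$

On $\mathcal X_1$, only the $B$ surviving pairs are played in mode 0. By (10) and (11), a deterministic $\Gamma=O((B+NG)L^2/\lambda)$ bounds $\sum_tc_t$ on $\mathcal X_1\cap\mathcal X_2$. Since $c_t=O(H)$, we may also assume $c_t\le\Gamma$ always. Apply Lemma 8 with $\delta'=\lambda\delta$. Part (i) follows because $\rho+\eta'/2\le\bar\tau+\eta$ and $B\ge N$.

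*Part (ii).* Now $\Lambda=0$. We first bound $T_0=\sum_t\mathbf 1\{m_{t-1}=0\}$.

In step 4, a retreat is $w/\epsilon_0$ times as likely as playing $a^1$. By (10), applied with $\lambda_\epsilon$, the expected number of future retreats from any history is $O(NKL^2/(\lambda_\epsilon\epsilon))$. Each timestep counted by $T_0$ tosses the coin in step 3, which succeeds with probability $q$. Its number of successes is at most one more than the number of retreats. Lemma 7 therefore shows that, with probability at least $1-\delta/4$,

$$T_0=O\left(\frac{NKL^3}{q\lambda_\epsilon\epsilon}\right)=O\left(\frac{NKH^3(\tau+\epsilon)L^3}{\epsilon^3}\right).$$

Here $L$ may be evaluated at $\eta=\epsilon$, its smallest value, so this event does not depend on $\eta$.

Since $\eta\le1$, inequality (9) implies (4) with $\rho=0$, $G=1$ and $c_t=(z_t)_+$. On the events above, $\sum_tc_t$ is at most

$$\Gamma=O\left(\frac{NKL^2}\lambda+\frac{NKH^2(\tau+\epsilon)^2L^3}{\epsilon^3}\right).$$

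Lemma 8 with $\delta'=\lambda\delta$ gives part (ii).

Each part needs only one application of Lemma 8 for each power of two $\lambda\le2^{-10}/H$. The total failure probability is at most $\delta/8+3\delta/8+\delta/4+2\sum_\lambda\lambda\delta<\delta$. ■

### A.4. Proofs of Corollary 3 and Theorem 4

**Proof** (of Corollary 3) If $\eta\ge(1+\kappa)\tau$, apply Theorem 2(i) with $\eta-\tau$ in place of $\eta$. This quantity is at least $\epsilon$ and at least $\kappa\eta/2$, and $N\sqrt\eta\le B$. Otherwise $\eta<2\tau$, and both terms in Theorem 2(ii) are $\tilde O(NKH^3/\eta^2)$. ■

**Proof** (of Theorem 4) The transfer rule gives $W(s,a)\ge\min\{Q^*_{\rm src}(h(s,a)),H\}$ on $\mathcal D$, and $W=H$ elsewhere. By (3) and Lemma 1, $V^W\ge V^*_{\rm trg}-\alpha H$. Every pair counted by $Y^+$ has $W(s,a)<V^W(s)$, so $B\le NK-Y^+$. Now apply Theorem 2. ■

### A.5. Proof of Theorem 5

Both lower bounds use the telescoping identity

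$$V^*(s_t)-J_t=E_t\sum_{i\ge0}\gamma^i\big(V^*(s_{t+i})-Q^*(s_{t+i},a_{t+i})\big).\tag{12}$$

**Proof** Let $\theta=2000\eta/H\le1/8$. The task has one rest state and $N-1$ decision states. The rest state pays zero and, with probability $1/H$, moves to a uniformly chosen decision state. A decision state $s$ pays one. It moves to the rest state with probability $(1-\theta)/H$ under its *good* action $a_s$, and with probability $1/H$ under any other, *wrong*, action. All remaining transitions are self-loops. Draw the $a_s$ independently and uniformly from $\{1,\dots,k\}$.

The optimal values of the two kinds of state differ by $g=H/(1+\gamma(2-\theta))\in[H/3,H]$. A wrong action thus has gap $\Delta=\gamma\theta g/H\in[\theta/6,\theta]$. For (a), let $W=H$ on the first $k$ actions. For (b), let $W=H$ on action 1 only. In both cases set $W=0$ elsewhere. These heuristics have the stated properties and reveal nothing about the $a_s$.

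Fix a decision state $s$. It is almost surely visited infinitely often. Consider its first $n=\lfloor kH/(32\theta^2)\rfloor\ge H$ visits, and let $n_a$ count the uses of $a$ among them. Following Auer et al. [2002], compare with the law $\Pr_0$ under which $s$ has no good action. Up to the $n$th visit, the KL divergence from $\Pr_0$ to the law with $a_s=a$ is at most $4\theta^2E_0[n_a]/H$. Pinsker's and Jensen's inequalities give

$$E[n_{a_s}]\le\frac nk+n\sqrt{\frac{2\theta^2n}{kH}}\le\frac{3n}4.$$

Call a visit *early* if its position within the current uninterrupted stay at $s$ is less than $H/16$. The expected number of stays is at most $1+n/H$, so the expected number of early visits is at most $n/8$. Hence, in expectation, at least $n/8$ visits use a wrong action and are not early.

Let $\Sigma$ be the sum of $\gamma^{t'-t}$ over pairs $t\le t'$ of these $n$ visits with a wrong action at $t'$. Each such $t'$ that is not early contributes at least $H(1-e^{-1/16})\ge H/17$. On the other hand, each $t$ contributes at most $H$. If $t$ is not an $\eta$-mistake, (12) bounds its conditional expected contribution by $\eta/\Delta$. Writing $\mathsf C_s$ for the number of $\eta$-mistakes among these visits, we get

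$$nH/136\le E\Sigma\le n\eta/\Delta+H\,E\mathsf C_s.$$

Since $\eta/\Delta\le H/333$, it follows that $E\mathsf C_s\ge n/272$. The sum $\sum_s\mathsf C_s$ is at most $(N-1)n$, so it is at least $(N-1)n/544$ with probability at least $1/544$. Some fixed choice of the good actions has the same property. ■

### A.6. Proof of Theorem 6

**Proof** We use a chain of the kind that defeats undirected exploration [Whitehead, 1991]. The states are gates $g_1,\dots,g_d$ followed by a vault, and the agent starts at $g_1$.

At a gate, action 2 pays $1/2-4\epsilon$ and advances to the next state. Every other action pays $1/2$ and returns to $g_1$. At the vault of $M_0$, action 1 pays $1/2$ and stays, while every other action pays $1/2$ and returns to $g_1$. Task $M_b$ differs only in that action $b$ at the vault pays $1/2+\alpha$ and stays.

Let $W=H$ on action 1 everywhere and on action 2 at the gates, and let $W=0$ otherwise. In $M_0$, action 1 is optimal and $V^*=H/2$. In $M_b$, action 1 or 2 is optimal at each gate, and action 1 has gap $\alpha$ at the vault. So $W$ has the stated properties.

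In $M_0$, advancing has gap $4\epsilon$. By (12), at a timestep that is not an $\epsilon$-mistake, the agent advances with probability at most $1/4$. An attempt from $g_1$ therefore reaches the vault without a mistake with probability at most $4^{-d}$.

Let $T=\lfloor4^d/10\rfloor$. With probability at least $0.8$, no such attempt succeeds in the first $T$ timesteps and there are at most $(K-1)/10$ mistakes. In that case the vault is reached at most $(K-1)/10$ times by timestep $T$. Each arrival tests at most one action from $\{2,\dots,K\}$. Let $\theta_b$ be the first time that $b$ is played at the vault. By averaging, some $b$ has $\Pr[\theta_b>T]\ge0.72$. The same holds in $M_b$, because the two tasks agree until $\theta_b$.

In $M_b$, since $\gamma^d\ge1/2$, every state has

$$V^*(s)\ge H/2+\gamma^d\alpha H-4d\epsilon\ge H/2+2d\epsilon.$$

For $t\le\theta_b$, we also have $J_t\le H/2+\alpha H\,E_t\gamma^{\theta_b-t}$. Such a timestep is therefore an $\epsilon$-mistake unless $E_t\gamma^{\theta_b-t}\ge1/12$. Since $\sum_{t\le\theta_b}\gamma^{\theta_b-t}\le H$, with the convention $\gamma^\infty=0$, the expected number of exceptions is at most $12H$. With probability at least $0.9$, there are at most $120H$ of them. Hence $\mathsf C(\epsilon)\ge T-120H$ with probability at least $0.62$. ■
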